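# What Is Your Experience Worth? Selection Bias in Transaction-Based Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the transaction-based bandit model of Gao *et al.*, a seller advertises how often she pulled each arm, and a buyer chooses a batch by these counts before paying for its rewards. The counts depend on the rewards, so the purchased data can be biased even when every seller is honest. We ask how much such a batch is worth. For every law of the advertised count $n$, we determine the minimax confidence radius after any number of purchases, up to an absolute constant, when rewards are delivered in order. At high precision, a batch is worth $\max_k\mathbb E[n-k+1\mid n\ge k]$ pulls. If only reward totals are delivered, it is worth $(\mathbb En/\mathbb E\sqrt n)^2$ pulls, which can be smaller by a factor of the order of the window length. We derive upper and lower regret bounds, give an order-optimal buying rule for non-stationary markets, and show that the original algorithm can pull a suboptimal arm linearly often.**

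***Index Terms*—Multi-armed bandits, experience transaction, selection bias, optional stopping, minimax confidence radius.**

## I. Introduction

Agents who face the same Multi-Armed Bandit (MAB) can save exploration by exchanging observations. Gao *et al.* [1] organized this exchange as a market, called TMA²B. After each window of $\omega$ pulls, a seller displays her pull counts and a price. A buyer selects the batch that promises the most improvement for its price. She then adds it to her own data and computes a transaction-based upper confidence bound (T-UCB).

This values a batch of $n$ pulls at $n$ independent samples. However, a seller typically pulled an arm many times *because* its first rewards were good. A buyer who shops for large counts therefore also shops for lucky rewards. Bias of this kind is known, and its sign has been characterized [2]. To our knowledge, it is not known how much can be learned by a buyer who controls the selection but does not know the sellers' policies.

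The obvious remedies are wasteful. Buying at random removes the selection but spends money on short batches. Buying long batches and discarding their early rewards also removes it, but throws away data that a better estimator might use. A matching lower bound needs honest sellers who make one mean reward look like another at *all* batch lengths at once, without changing the distribution of the advertisements.

Our contributions are the following.

1) We find the minimax confidence radius for every count law, number of purchases and confidence level $1-\delta\ge7/8$, up to an absolute constant (Theorem 1). The optimal buyer discards a prefix and buys with a probability that grows exponentially in the count.
2) We find the high-precision value of a batch when only totals are delivered, as in [1] (Theorem 2). The order of the rewards can be worth a factor $\Theta(\omega)$, even for Bernoulli arms.
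3) With $N$ arbitrary honest sellers, a buyer can retain a $1/H_N$ fraction of the largest count, where $H_N=\sum_{i\le N}1/i$, while preserving Hoeffding's inequality. This order is optimal (Theorem 3).
4) We bound the buyer's optimal regret from both sides (Theorem 4), and give a counterexample to the logarithmic bound in [1, Lemma 1] (Proposition 1).

Section II sets up the problem, and Section III gives the solution and its analysis. Section IV works out examples. Related work and open questions are in Sections V and VI.

## II. Preliminaries

### A. Market Model

Arm $a\in\mathcal A$ has cost $c_a>0$ and i.i.d. rewards in $[0,1]$ with mean $r_a$. A seller makes $\omega$ pulls in a window, following an arbitrary randomized policy that may react to her earlier rewards. Her private history counts as part of her randomization. She is *honest*: she reports her counts and rewards truthfully.

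Her *advertisement* is the vector of pull counts. A buyer who pays receives one of two receipts:

- a *total receipt*, which gives the sum of each arm's rewards;
- an *itemized receipt*, which lists each arm's rewards, separately, in the order obtained.

In a *stationary market*, windows are independent and generated by one unknown policy. Advertisements are free, so we let the buyer know their law $F$. Let $\mathcal M(F)$ be the set of pairs (reward laws, policy) whose advertisement law is $F$. It includes the *oblivious* sellers, who draw their counts from $F$ before pulling. Theorem 3 does not assume stationarity.

Fix an arm and omit its index. Let $n$ be its count, put $\bar F(k)=\mathbb P(n\ge k)$, and assume $\bar F(1)>0$. Let $X_1,X_2,\dots$ be the rewards that successive pulls of this arm would give.

Let $\mathcal G_j$ be generated by $X_1,\dots,X_j$, the other arms' reward sequences and the seller's randomization. The decision to make a $j$-th pull cannot use $X_j$, so $\{n\ge j\}\in\mathcal G_{j-1}$. Hoeffding's lemma then gives, for all real $\eta$ and all $k\ge1$,

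$$\mathbb E\Big[\exp\sum_{j=k}^{n}\big(\eta(X_j-r)-\eta^2/8\big)\,\Big|\,\mathcal G_{k-1}\Big]\le1.\tag{1}$$

### B. Problem Formalization

The buyer may inspect any number of advertisements and adaptively buy at most $K$ batches. She then outputs an estimate $\hat r$. She *achieves radius* $\epsilon$ if $\mathbb P(|\hat r-r|>\epsilon)\le\delta$ in every market of $\mathcal M(F)$. Let $\epsilon^*_{\rm item}$ and $\epsilon^*_{\rm tot}$ be the infima of the achievable radii for the two receipts. Throughout, $\delta\le1/8$ and $\ell=\ln(2/\delta)$.

The answer is expressed through

$$\Psi(\lambda)=\max_{k\ge1:\ \bar F(k)>0}\ \ln\mathbb E\big[e^{\lambda(n-k+1)}\mid n\ge k\big],\qquad\lambda\ge0.\tag{2}$$

This function is continuous, convex and strictly increasing, with $\lambda\le\Psi(\lambda)\le\omega\lambda$. In particular, $t\Psi(\lambda)\le\Psi(t\lambda)$ for $t\ge1$.

**TABLE I. Main notation.**

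| Symbol | Meaning |
|---|---|
| $\omega$, $N$ | window length; sellers per trading round |
| $K$, $\ell$ | number of purchases; $\ln(2/\delta)$ |
| $\Psi$ | the function in (2) |
| $m$ | $\max_{k\ge1}\mathbb E[n-k+1\mid n\ge k]$ |
| $Q$ | $(\mathbb En/\mathbb E\sqrt n)^2\in[1,\omega]$ |
| $B$, $p$ | buyer's budget; price of a batch |

We write $\chi^2(P\|P')=\sum P^2/P'-1$ and use $\mathrm{KL}\le\ln(1+\chi^2)$. We also use the Bretagnolle–Huber inequality [3, Theorem 14.2]: for every event $E$,

$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{3}$$

Suppose that two markets in $\mathcal M(F)$ have means more than $2\epsilon$ apart. Suppose also that, given any advertisement, their receipts have KL divergence at most $\kappa$. The advertisements have the same law in both markets, so by the chain rule the buyer's observations have divergence at most $K\kappa$. By (3), achieving radius $\epsilon$ requires

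$$K\kappa\ge\ln\frac1{4\delta}\ge\frac{\ell}{4}.\tag{4}$$

## III. Solution

### A. Experience-trading Stage

We use three buying rules. Rules 1 and 2 inspect one advertisement per trading round.

**Rule 1 (itemized receipts, target radius $\epsilon$).** Put $\lambda=2\epsilon^2$ and let $k$ attain the maximum in (2). Reject a batch if $n<k$, and otherwise buy it with probability $e^{\lambda(n-\omega)}$. Discard the first $k-1$ rewards of each bought batch. Output the average of all remaining rewards.

The exponential tilt deliberately leaves some bias, in exchange for longer batches.

**Rule 2 (total receipts).** Buy with probability $\sqrt{n/\omega}$. If the bought batches have counts $n_i$ and totals $R_i$, output $\hat r=\big(\sum_iR_i/\sqrt{n_i}\big)/\sum_i\sqrt{n_i}$.

**Rule 3 (itemized receipts, no waiting, no knowledge of $F$).** Sort the $N$ counts of the target arm as $n_{(1)}\ge\dots\ge n_{(N)}$, breaking ties by index, and put $n_{(N+1)}=0$. Draw $g\in\{1,\dots,N\}$ with probabilities

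$$\pi_g=\frac1{(g+1)H_N}\quad(g<N),\qquad\pi_N=\frac1{H_N}.$$

Buy from a uniformly random seller among the top $g$. Keep only her rewards for the target arm that follow the first $n_{(g+1)}$.

### B. Arm-pulling Stage

Now give the buyer a budget $B$, to be spent on pulls and on itemized batches at price $p>0$. Put $\rho=\max_ar_a/c_a$, assume that one arm $a^*$ attains it, and let $d_a=c_a\rho-r_a$.

Her regret $R(B)$ is $B\rho$ minus her expected reward from pulls. If she pulls arm $a$ a total of $N_a$ times and buys $K$ batches, then

$$R(B)=\sum_ad_a\,\mathbb EN_a+p\rho\,\mathbb EK+\rho\,\mathbb E[\text{unspent budget}].\tag{5}$$

To dismiss arm $a$, she can estimate $r_a$ to within a fraction of $d_a$ by either pulling or buying. With $\Psi_a$ denoting (2) for arm $a$, the cheaper route is measured by

$$\Gamma_a(u)=\min\Big\{\frac1{ud_a},\ \frac{p\rho}{\Psi_a(ud_a^2)}\Big\}.$$

### C. Detailed Algorithm

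**Algorithm 1: Pull or Buy** (with $L=\ln B$)

1. Pull each arm $\lceil\sqrt L\rceil$ times. Compute the empirically best arm $b$ and the plug-in estimates $\hat\rho$ and $\hat d_a$.
2. Pull $b$ another $\lceil L^2\rceil$ times, and let $\tilde r_b$ be the mean of these rewards.
3. For each $a\ne b$, put $\epsilon_a=\hat d_a/3$ and $\lambda_a=2\epsilon_a^2$.
   - If $\hat d_a/\lambda_a\le p\hat\rho/\Psi_a(\lambda_a)$, let $\tilde r_a$ be the mean of $\lceil L/\lambda_a\rceil$ fresh pulls.
   - Otherwise obtain $\tilde r_a$ from Rule 1 with radius $\epsilon_a$ and $\lceil L/\Psi_a(\lambda_a)\rceil$ purchases, pulling $b$ while waiting.
4. If $(\tilde r_a+\epsilon_a)/c_a<(\tilde r_b-L^{-1/2})/c_b$ for all $a\ne b$, spend the remaining budget on $b$.
5. If this test fails, or some $\hat d_a=0$ with $a\ne b$, or $L^3$ rounds pass before the test, stop buying. Restart with the index policy $(\bar r_a+\sqrt{L/n_a})/c_a$, where $n_a$ and $\bar r_a$ are the number and mean of the fresh pulls of $a$.

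### D. Theoretical Analysis

We first prove a Hoeffding inequality for Rule 1. We then construct sellers who show that it cannot be improved beyond constants. The other theorems follow.

**Lemma 1:** After $K$ purchases, Rule 1 satisfies $\mathbb P(|\hat r-r|\ge\epsilon)\le2e^{-K\Psi(2\epsilon^2)}$ in every market of $\mathcal M(F)$.

*Proof:* Put $Y=n-k+1$ and $D=\sum_{j=k}^n(X_j-r)$. The bought batches are i.i.d., and their expectation operator is

$$\tilde{\mathbb E}f=e^{-\Psi(\lambda)}\,\mathbb E[fe^{\lambda Y}\mid n\ge k].$$

Since $\lambda=2\epsilon^2$, inequality (1) with $\eta=\pm4\epsilon$ gives

$$\tilde{\mathbb E}\,e^{4\epsilon(\pm D-\epsilon Y)}=e^{-\Psi(\lambda)}\,\mathbb E\big[e^{\pm4\epsilon D-2\epsilon^2Y}\mid n\ge k\big]\le e^{-\Psi(\lambda)}.$$

The event $\pm(\hat r-r)\ge\epsilon$ is the event $\sum_{i\le K}(\pm D_i-\epsilon Y_i)\ge0$. Markov's inequality finishes the proof. □

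Each pull adds evidence about the mean. The next lemma shows that a stopping decision can remove a fixed fraction of that evidence from the windows that continue, without putting too much into those that stop.

**Lemma 2:** Let $P,P'$ be positive probability vectors on a finite set, and put $\chi=\chi^2(P\|P')$. There is a function $v$ with values in $[1/2,3/2]$ and $\mathbb E_{P'}v=1$ such that

$$\chi^2(P\|vP')\le\tfrac23\chi,\qquad\chi^2(P\|(2-v)P')\le18\chi.$$

*Proof:* All expectations are under $P'$. Put $z=P/P'$, and let $v$ be $z/t$ clipped to $[1/2,3/2]$. By continuity, some $t>0$ gives $\mathbb Ev=1$. For any positive $u$ of mean one,

$$\mathbb E[(z-tu)^2/u]=\chi^2(P\|uP')+(1-t)^2.\tag{6}$$

The quantity $(z-tv)^2/v$ equals $\frac23(z-3t/2)^2$ when $z\ge3t/2$. It equals $\frac12(t-2z)^2$ when $z\le t/2$, and it is zero otherwise. In each case it is at most $\frac23(z-t)^2$. Applying (6) with $u=v$ and $u=1$ gives

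$$\chi^2(P\|vP')+(1-t)^2\le\tfrac23\big(\chi+(1-t)^2\big),$$

which proves the first bound.

It follows that $\mathbb E(z-v)^2\le\frac32\chi^2(P\|vP')\le\chi$. Since $z-(2-v)=2(z-1)-(z-v)$, the triangle inequality gives $\mathbb E(z-(2-v))^2\le9\chi$. The second bound follows from $2-v\ge1/2$. □

**Lemma 3:** Let $r,r'\in(0,1)$ and $\lambda=(r-r')^2/(r'(1-r'))$. For every $F$ there is an honest policy with the following properties when the arm is $\mathrm{Ber}(r')$. Its advertisement law is $F$. Given any advertisement with count $n$, the law $P'_n$ of the arm's rewards satisfies

$$\mathrm{KL}\big(\mathrm{Ber}(r)^{\otimes n}\,\|\,P'_n\big)\le46\,\Psi(4\lambda).$$

Given the advertisement, the other arms' rewards are independent of these and are distributed as for an oblivious seller.

*Proof:* The seller pulls the fixed arm first. She then draws the other counts from $F$ conditionally on $n$, ignoring all rewards. She decides whether $n=0$ by an independent coin, so we may assume $\bar F(1)=1$. This does not change $\Psi$.

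*Step 1: the policy.* Let $q(u)=\max\{k:\bar F(k)\ge u\}$. If $U$ is uniform on $(0,1]$, then $q(U)$ has the required count law. Put $k_i=q(2^{-i})$ for $i\ge0$, and $k_i=0$ for $i<0$.

The seller passes through stages $i=0,1,\dots$. At stage $i$ she holds a vector $x$ of $k_i$ rewards. Let $\mu_i$ be its law given that the stage is reached. Apply Lemma 2 to $(\mathrm{Ber}(r)^{\otimes k_i},\mu_i)$ to obtain $v_i$.

- With probability $v_i(x)/2$, she pulls until her count is $k_{i+1}$ and enters stage $i+1$.
- Otherwise she draws a fresh uniform $U\in(2^{-i-1},2^{-i}]$, pulls until her count is $q(U)\in[k_i,k_{i+1}]$, and leaves the arm.

Each branch has probability $1/2$ given that the stage is reached. Hence the process ends almost surely, $U$ is uniform on $(0,1]$, and the count law is correct. In the two branches, $x$ has laws $v_i\mu_i$ and $(2-v_i)\mu_i$, respectively. In particular, every $\mu_i$ is positive.

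*Step 2: the stages are short.* Put $\beta=\Psi(4\lambda)$. For $i\ge0$ and $g\ge1$, let $D=k_i-k_{i-g}$ and $k=k_{i-g}+1$. We have $\bar F(k)\le2^{g-i}$ and $\bar F(k_i)\ge2^{-i}$. If $D>0$, this gives $\mathbb P(n-k+1\ge D\mid n\ge k)\ge2^{-g}$. Thus in all cases

$$e^\beta\ge1+2^{-g}(e^{4\lambda D}-1).$$

This implies $4\lambda D\le\beta+g\ln2$. For $g=1$ it also implies $e^{4\lambda D}\le2e^\beta-1\le e^{2\beta}$, that is,

$$\lambda(k_i-k_{i-1})\le\beta/2.\tag{7}$$

Put $\tau=\min\{2\beta,\ln2\}/4$. Using the first bound, or summing (7) over $g$ stages, we get

$$\lambda(k_i-k_{i-g})\le\beta/4+g\tau.\tag{8}$$

*Step 3: evidence does not accumulate.* Let $\chi_i=\chi^2(\mathrm{Ber}(r)^{\otimes k_i}\|\mu_i)$. One further pull multiplies $1+\chi^2$ by $1+\lambda\le e^\lambda$. Therefore $1+\chi_0\le e^{\lambda k_0}$, and Lemma 2 gives

$$1+\chi_{i+1}\le\big(\tfrac13+\tfrac23(1+\chi_i)\big)e^{\lambda(k_{i+1}-k_i)}.$$

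By induction and (8),

$$1+\chi_i\le\sum_{g\ge1}\tfrac13\big(\tfrac23\big)^{g-1}e^{\lambda(k_i-k_{i-g})}\le\frac{e^{\beta/4}}{3e^{-\tau}-2}\le\frac{e^{\beta/4}}{1-3\tau}\le e^{5\beta/2}.$$

The last step uses $3\tau<0.52$, the inequality $-\ln(1-y)\le3y/2$ on $[0,0.52]$, and $\tau\le\beta/2$.

*Step 4: the delivered rewards.* Condition on leaving at stage $i$ with count $n$. The first $k_i$ rewards contribute divergence at most $\ln(1+18\chi_i)\le18\ln(1+\chi_i)\le45\beta$. The remaining rewards are fresh, and contribute at most $\beta/2$ by (7). The law $P'_n$ is a mixture over $i$ of these conditional laws. Convexity of KL completes the proof. □

**Theorem 1:** Let $\epsilon_F=\sqrt{\Psi^{-1}(\ell/K)/2}$. For every $\omega$, $F$ and $K\ge1$,

$$\min\{1/4,\ \epsilon_F/77\}\ \le\ \epsilon^*_{\rm item}\ \le\ \epsilon_F.$$

In particular, if $K\ge\ell$, then $\epsilon^*_{\rm item}=\Theta\big(\sqrt{\ell/(Km)}\big)$ with absolute constants.

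*Proof:* The upper bound is Lemma 1. Suppose that a radius $\epsilon<1/4$ is achieved, and take $d\in(2\epsilon,1/2)$. Compare oblivious sellers of $\mathrm{Ber}(1/2+d)$ with the sellers of Lemma 3 for $r'=1/2$. Here $\lambda=4d^2$, so (4) gives

$$\ell/K\le184\,\Psi(16d^2)\le\Psi(2944\,d^2).$$

Letting $d\downarrow2\epsilon$ yields $\epsilon_F^2\le5888\,\epsilon^2\le77^2\epsilon^2$.

For the last claim, Jensen's inequality gives $\Psi(\lambda)\ge m\lambda$. Conversely, on $\{n\ge k\}$,

$$e^{\lambda(n-k+1)}-1=(1-e^{-\lambda})\sum_{j\ge k}\mathbb I\{n\ge j\}\,e^{\lambda(n-j+1)}.$$

Take expectations given $n\ge k$, use $\sum_{j\ge k}\bar F(j)/\bar F(k)\le m$, and maximize over $k$. This gives $e^{\Psi(\lambda)}-1\le m\lambda e^{\Psi(\lambda)}$. Hence

$$\frac{1-e^{-x}}m\le\Psi^{-1}(x)\le\frac xm,\tag{9}$$

and we take $x=\ell/K\le1$. □

A buyer who knew that the sellers were oblivious would simply buy the longest batches. By Theorem 1, a buyer without this knowledge gets only $\Theta(m)$ pulls' worth per purchase once $K\ge\ell$, whatever estimator she uses. We next turn to total receipts.

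**Theorem 2:** Let $\epsilon_Q=2\sqrt{\ell/(KQ)}$. If $\epsilon_Q\le1/(4\omega)$, then $\epsilon_Q/26\le\epsilon^*_{\rm tot}\le\epsilon_Q$.

*Proof:* Conditioning on $n\ge1$ does not change $Q$, so assume $n\ge1$.

*Upper bound.* Let $D_j=\sum_{i\le j}(X_i-r)$. Summation by parts gives $D_n^2/\sqrt n\le\sum_{j\le n}(D_j^2-D_{j-1}^2)/\sqrt j$. Since $\{n\ge j\}\in\mathcal G_{j-1}$, we obtain $\mathbb ED_n=0$ and

$$\mathbb E[D_n^2/\sqrt n]\le\tfrac14\,\mathbb E\sum_{j\le n}j^{-1/2}\le\tfrac12\,\mathbb E\sqrt n.$$

Under Rule 2, the bought batches are i.i.d. with $\tilde{\mathbb E}f=\mathbb E[f\sqrt n]/\mathbb E\sqrt n$. Put $\epsilon=\epsilon_Q$ and $\zeta=\pm D_n/\sqrt n-\epsilon\sqrt n$. Then

$$\tilde{\mathbb E}\zeta=-\epsilon\sqrt Q,\qquad\tilde{\mathbb E}\zeta^2\le(2^{-1/2}+1/4)^2<1,\qquad\zeta\le\sqrt\omega.$$

For $\eta=\epsilon\sqrt Q/2$ we have $\eta\zeta\le1$. The bound $e^y\le1+y+y^2$ for $y\le1$ gives $\tilde{\mathbb E}e^{\eta\zeta}\le e^{-\epsilon^2Q/4}$. The event $\pm(\hat r-r)\ge\epsilon$ is $\sum_{i\le K}\zeta_i\ge0$, so it has probability at most $e^{-\ell}=\delta/2$.

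*Lower bound.* Let $0<d\le1/(4\omega)$ and $h=2d$. Write $\sigma_j=2X_j-1$ and $S=\sum_{j\le n}\sigma_j$. Let $f_n$ be the probability of count $n$, and put $b_n=n-\sqrt{Qn}$. Then $\sum_nf_nb_n=0$ and $|b_n|\le\omega$.

A seller of $\mathrm{Ber}(1/2)$ pulls once and then chooses her count with probabilities $f_n(1+hb_n\sigma_1)$. She treats the other arms as in Lemma 3, so her advertisement law is $F$. Given $n$, her total has density $Z'=1+hb_nS/n\ge1/2$ relative to the total of fair signs.

For an oblivious seller of $\mathrm{Ber}(1/2+d)$, the corresponding density is $Z=\prod_{j\le n}(1+h\sigma_j)$. Under fair signs, the two terms of

$$Z-Z'=(Z-1-hS)+h\sqrt{Q/n}\,S$$

are orthogonal. The first has second moment $(1+h^2)^n-1-nh^2\le n^2h^4\le h^2/4$. So the divergence between the receipts is at most

$$\mathbb E\frac{(Z-Z')^2}{Z'}\le2\Big(\frac{h^2}4+h^2Q\Big)\le10d^2Q.$$

If a radius $\epsilon<1/(8\omega)$ is achieved, let $d\downarrow2\epsilon$ in (4) to get $\epsilon\ge\epsilon_Q/\sqrt{640}\ge\epsilon_Q/26$. Any other radius is at least $\epsilon_Q/2$. □

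The next result allows sellers to be long-lived and to change their policies, as in [1].

**Theorem 3:** Suppose that in each trading round the $N$ sellers are honest and their windows are independent given the past of the market. The buyer picks a target arm from her past data and applies Rule 3.

(i) Given the advertisements, she keeps $n_{(1)}/H_N$ rewards in expectation.

(ii) Pool the kept rewards of an arm with her own pulls of it. For every $\nu\ge1$ and $\epsilon>0$, the probability that the pool ever has size $\nu$ and a mean at least $\epsilon$ away from $r$ is at most $2e^{-2\nu\epsilon^2}$.

(iii) If $\omega\ge1+\log_2N$, there is a law $F$ with $\mathbb En_{(1)}\ge(1-1/e)\log_2N$ and $m\le2$. By Theorem 1, no buyer can then avoid a loss of order $\ln N$.

*Proof:* (i) We have $\sum_{g\ge i}\pi_g/g=1/(iH_N)$. The expected number kept is therefore

$$\sum_g\frac{\pi_g}g\sum_{i\le g}(n_{(i)}-n_{(g+1)})=\sum_ii\,(n_{(i)}-n_{(i+1)})\sum_{g\ge i}\frac{\pi_g}g=\frac{n_{(1)}}{H_N}.$$

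(ii) Condition on the past and on $g$. Let $t_s$ be the $g$-th largest count among sellers other than $s$, with $t_s=0$ if $g=N$. Let $M_s$ be the exponential in (1) for seller $s$, with $k=t_s+1$. Since $t_s$ is independent of her window, $\mathbb EM_s\le1$.

If $s$ is among the top $g$, then $t_s=n_{(g+1)}$. Otherwise $n_s\le t_s$ and $M_s=1$. So the exponential formed from the kept rewards has mean $1+g^{-1}\sum_s(\mathbb EM_s-1)\le1$.

Thus $\exp\sum(\eta(X-r)-\eta^2/8)$, summed over the pool, is a nonnegative supermartingale starting at one. It ever reaches a level $y$ with probability at most $1/y$. Take $\eta=\pm4\epsilon$ and $y=e^{2\nu\epsilon^2}$.

(iii) Take $\bar F(j)=2^{1-j}$ for $j\le\omega$. Then $m\le2$. Each seller reaches count $1+\lfloor\log_2N\rfloor$ with probability at least $1/N$, so some seller does with probability at least $1-1/e$. □

Finally, we return to regret. Call a buyer *consistent* if $R(B)=o(B^\gamma)$ for every $\gamma>0$ in every market of $\mathcal M(F)$ with a unique best arm.

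**Theorem 4:** In every such market, Algorithm 1 satisfies

$$\limsup_{B\to\infty}\frac{R(B)}{\ln B}\le\sum_{a\ne a^*}\Gamma_a(2/9).$$

Conversely, suppose that the arms are Bernoulli with $r_a>0$ and $c_a\rho<1$, and that the sellers happen to be oblivious. Let $J$ be the largest number of suboptimal arms appearing in one advertisement. Every consistent buyer has

$$\liminf_{B\to\infty}\frac{R(B)}{\ln B}\ge\frac1J\sum_{a\ne a^*}\Gamma_a(u_a),\qquad u_a=\frac{184}{c_a\rho(1-c_a\rho)}.$$

*Proof:* *Upper bound.* The implied constants here may depend on the market. By Lemma 1 and Hoeffding's inequality, the estimates in Steps 2 and 3 are within their radii $L^{-1/2}$ and $\epsilon_a$, except with probability $O(1/B)$. A wrong commitment therefore contributes $O(1)$ regret.

In Step 5, all confidence intervals hold except with probability $O(1/B)$. When they hold, arm $a\ne a^*$ is pulled at most $1+4L/d_a^2$ times. So Step 5 costs $O(L)$ in expectation when it is entered.

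With probability $1-O(e^{-2L^{1/4}})$, all means in Step 1 are accurate to $L^{-1/8}$. On this event, for large $B$, we have $b=a^*$, $\hat\rho=\rho+o(1)$ and $\hat d_a=d_a+o(1)$. Rule 1 then needs $O(L)$ purchases, and accepts each advertisement with probability bounded away from zero. The time limit is thus missed with probability $e^{-\Omega(L)}$.

If the estimates are also within their radii, then $\tilde r_a+\epsilon_a\le c_a\rho-d_a/3+o(1)$, and the test passes. All failures together have probability $o(L^{-3})$. Apart from wrong commitments, they cost $O(L^3)$ when they occur. Outside them, (5) and the continuity of $\Psi_a$ give a cost of $(\Gamma_a(2/9)+o(1))L$ for each $a\ne a^*$.

*Lower bound.* Fix $a\ne a^*$ and $r'\in(c_a\rho,1)$. Form a second market by changing $r_a$ to $r'$ and using the sellers of Lemma 3, with $\lambda=(r'-r_a)^2/(r'(1-r'))$. Let $K_a$ count the bought batches that contain arm $a$. The divergence between the buyer's observations is at most

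$$I=\lambda\,\mathbb EN_a+\Psi_a(184\lambda)\,\mathbb EK_a.$$

Let $E=\{c_aN_a\ge B/2\}$. The regret is at least $P(E)\,Bd_a/(2c_a)$ in the first market, and at least $P'(E^c)\,B(r'/c_a-\rho)/2$ in the second. Consistency and (3) force $I\ge(1-o(1))\ln B$. Letting $B\to\infty$ and then $r'\downarrow c_a\rho$ gives

$$\liminf_{B\to\infty}\frac{d_a\mathbb EN_a+p\rho\,\mathbb EK_a}{\ln B}\ge\Gamma_a(u_a).$$

Sum over $a$, and use $\sum_{a\ne a^*}K_a\le JK$ in (5). □

Let $m_a$ denote $m$ for arm $a$. Suppose that $J$ and the $u_a$ are bounded and that $u_am_ad_a^2\le1/2$. By (9), both bounds are then of order

$$\sum_{a\ne a^*}\frac{\min\{d_a,\ p\rho/m_a\}}{d_a^2}.$$

Up to constants, a batch is worth buying exactly when it causes less regret than $m_a$ pulls.

## IV. Case Studies

In place of simulations, we analyze markets in which the quantities can be computed.

### A. T-UCB with Honest Sellers

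We recall the buyer of [1] with unit costs, a single price and risk tolerance $\varphi=1$. Let $n_a$ and $\bar r_a$ be her pooled count and mean for arm $a$, and let $T$ count her own and her purchased pulls. She pulls the arm that maximizes $\bar r_a+\sqrt{\alpha\ln T/n_a}$, where $\alpha>0$. For an advertisement $y$, put

$$\nabla_a=\sqrt{\frac{\alpha\ln T}{n_a}}-\sqrt{\frac{\alpha\ln(T+\omega)}{n_a+y_a}}.$$

She buys the batch that maximizes $\sum_a\max\{\nabla_a,0\}$, subject to $\sum_a\nabla_a\ge\theta$. Lemma 1 of [1] bounds her expected number of suboptimal pulls by $O(\ln B)$, with no dependence on $\theta$.

Take $\omega=3$, $\theta=0$ and any price $p\in(0,1)$. Arm 1 always pays $0.6$, and arm 2 is $\mathrm{Ber}(1/2)$. In each window two short-lived sellers enter, as [1] permits, and each advertises once. They run T-UCB from scratch: they try both arms and then repeat the one that paid more.

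**Proposition 1:** In this market, with probability tending to one, the buyer pulls arm 2 more than $\lfloor B/4\rfloor/100$ times.

*Proof:* She can afford $W=\lfloor B/4\rfloor$ windows. Suppose that she pulls arm 2 only $M\le W/100$ times in them. When $w$ windows are complete, $n_1\ge3w-M$ and $n_2\le2w+M$. Hence $n_2<n_1$ whenever $w>W/50$.

For large $W$ we then also have $\ln T>3$, so $\ln(T+3)/\ln T<1+1/T$ and both $\nabla_a$ are positive. She therefore buys in each such round. By convexity of $x^{-1/2}$, she prefers the advertisement $(1,2)$ to $(2,1)$.

Give each reward $X$ of arm 2 the score $X-0.6$. A batch $(1,2)$ scores $0.8$ or $-0.2$ with equal probability, and a batch $(2,1)$ scores $-0.6$. Let $G_w$ be the score of the batch selected in round $w$ under this preference, with ties broken by index. The $G_w$ are i.i.d. with mean $\frac34(0.3)-\frac14(0.6)=0.075$. By the strong law, with probability tending to one, $\sum_{u\le w}G_u>0.07w$ for all $w\ge W/2$.

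On this event, throughout the window after any trading round $w\ge W/2$, her pooled score exceeds

$$0.035W-1.4\cdot\frac W{50}-0.6\cdot\frac W{100}>0.$$

The two subtracted terms cover the early trading rounds and her own pulls. Thus $\bar r_2>\bar r_1$ and $n_2<n_1$. She pulls arm 2 throughout these windows, contradicting $M\le W/100$. □

For each large $B$, the proof also applies to all sufficiently small $\theta>0$. So the bound of [1] fails as stated. Its proof applies Hoeffding's inequality to the pooled data, which is the property that Theorem 3(ii) restores.

### B. Two Count Distributions

*Geometric counts.* Let $\bar F(j)=e^{-h(j-1)}$ for $j\le\omega$, with $1/\omega\le h\le1$. The maximum in (2) is attained at $k=1$. Rule 1 then discards nothing, so Theorem 1 holds for total receipts as well.

Here $m=\Theta(1/h)$ and $(\lambda-h)\omega\le\Psi(\lambda)\le\lambda\omega$. Together with (9), this gives

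$$\epsilon_F^2=\Theta\Big(h\min\Big\{\frac\ell K,1\Big\}+\frac\ell{K\omega}\Big).$$

Up to constants, there are three regimes.

| Number of purchases | Squared radius $\epsilon_F^2$ | Interpretation |
|---|---|---|
| $K\le\ell/(h\omega)$ | $\ell/(K\omega)$ | each batch is worth $\omega$ pulls |
| $\ell/(h\omega)\le K\le\ell$ | $h$ | further purchases do not help |
| $K\ge\ell$ | $h\ell/K$ | each batch is worth $1/h$ pulls |

*Heavy-tailed counts.* Let $\bar F(j)=j^{-2}$ for $j\le\omega$. Taking $k=\lceil\omega/2\rceil$ gives $m\ge\omega/8$, whereas $Q\le(\pi^2/6)^2<3$. At high precision, an itemized batch is worth $\Theta(\omega)$ pulls and its total is worth $\Theta(1)$. The total would be a sufficient statistic for a Bernoulli arm if the seller's policy were known.

## V. Related Work

The market studied here is due to Gao *et al.* [1]. The closest work on its bias is that of Shin *et al.* [2], who determine the sign of the conditional bias of bandit sample means under monotonicity conditions. Marginal bias is studied in [4] and, more recently, in [5]. Kirichenko and Grünwald [6] obtain minimax rates for a single adversarially stopped sample. In our problem the analyst chooses among many stopped samples by their lengths, and we optimize over both her choice and her estimator.

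Dependence between a cluster's size and its contents is known in statistics as informative cluster size [7]. The stopping-time structure is what makes our value computable. Harding *et al.* [8] obtain an effective sample size for costly data sources whose populations differ from the target. Our sellers all sample the target law, and the bias comes from the choice of batch.

Several of our tools have antecedents.

- Rule 2 is inverse-probability weighting with a square-root allocation, as in two-phase sampling [9].
- Rule 3 adapts the top-$g$ lotteries of Hartline and Roughgarden [10], who proved a logarithmic gap between welfare and residual surplus in money-burning auctions. The discarded prefix plays the role of the payment.
- The idea that softly randomized selection limits bias appears in adaptive data analysis [11].
- The argument for (9) is that of Khasminskii's lemma.
- Algorithm 1 follows the pattern of double explore-then-commit [12], and the regret lower bound uses the change of measure of Lai and Robbins [13].

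Another line of work learns from the counts alone. If the observed agent is known to be a suitable low-regret learner, an observer can achieve bounded regret [14] or estimate the gaps [15]. Our lower bounds concern a buyer who cannot make that assumption, as with newcomers or sellers whose objectives are unknown.

## VI. Conclusion

We determined the value of honestly reported bandit experience that is selected by its advertised counts. With itemized receipts, the function $\Psi$ gives the minimax confidence radius at every precision, up to an absolute constant. At high precision, a batch is worth $\Theta(m)$ pulls when itemized and $\Theta(Q)$ pulls when only totals are delivered.

Three questions remain open: the sharp constants, the value of total receipts at radii above $1/(4\omega)$ for general $F$, and the factor $J$ in the regret bound. Theorems 1 and 2 also treat waiting for a suitable advertisement as free, so a deadline may lower the value further.
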